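# On the Optimization Landscape of Dynamic Output Feedback under Markovian Switching: When Is the Observable Stationary Point Unique?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods search for stationary points, so it matters whether such points are optimal. For dynamic output-feedback linear quadratic regulation (`dLQR`) of a time-invariant plant, Duan, Cao, Zheng and Zhao proved that there is at most one observable stationary point. We extend this theorem to Markov jump plants and determine exactly how far it reaches. For mode-dependent controllers and a positive initial mode distribution, it holds for every plant if and only if each row of the transition matrix is the initial distribution conditioned on a set of modes, and these sets are pairwise disjoint or nested. The observable stationary point is then explicit and globally optimal. For arbitrary initial distributions, the exact condition for optimality of nondegenerate stationary points is that the matrix of initial and transition probabilities be series-parallel. If the controller update may depend on the mode transition, uniqueness holds for every chain with a positive initial distribution.

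## I. Introduction

Reinforcement learning often tunes the parameters of a policy by local search on its cost. Linear quadratic problems are a standard test of when this succeeds. With state feedback, the cost is gradient dominated for linear time-invariant (LTI) plants [1] and also for Markov jump plants [2]. Switching therefore does no harm when the state is measured.

With partial measurements the policy needs memory. Duan, Cao, Zheng and Zhao [3, Theorem 2] showed that the `dLQR` cost of an LTI plant has at most one observable stationary point, an observer-based controller in particular coordinates. Their journal paper [4] deduces its optimality when an optimal controller is known to be observable. For linear quadratic Gaussian (LQG) control, minimal stationary points are optimal [5], as are the more general nondegenerate ones [6]. Zheng and Tang [7] recently proved that every full-order local minimum of LQG is global. In contrast, optimizing only the two gains of an observer-based controller can produce suboptimal stationary points [8].

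All these output-feedback results concern LTI plants. For jump plants, Costa and Tuesta [9] constructed an optimal mode-dependent $\mathcal H_2$ controller from coupled Riccati equations. That construction leaves open whether the cost has other stationary points.

This paper shows that the answer depends on a combinatorial property of the chain.

1. We extend the uniqueness theorem of [3] to all jump plants whose switching is *nested*. We add an existence criterion, global optimality and, for an invertible initial cross-correlation, the absence of suboptimal local minima. For mode-dependent controllers, uniqueness fails for every chain that is not nested.
2. When some modes have zero initial probability, we prove a corresponding necessary and sufficient condition in terms of *series-parallel* matrices.

Sections II and III set up the problem. Section IV introduces the two conditions, Section V states the main results, and Section VI concludes. The proofs are in the Appendix.

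**Notation:** A $2n\times2n$ matrix $P$ has $n\times n$ blocks $P_{11},P_{12},P_{21},P_{22}$. We write $E=[I_n,0]$ and $F=[0,I_n]$. Tuples such as $(x,\xi)$ are column vectors. A *line* of a matrix is a row or a column, and $\pi>0$ is meant entrywise.

## II. Problem Statement

### A. Jump Linear Quadratic Control

Let $\theta_t$ be an observed Markov chain on $\mathcal N=\{1,\dots,N\}$, with initial distribution $\pi$ and transition probabilities $p_{ij}$. The plant and cost are

$$x_{t+1}=A_{\theta_t}x_t+B_{\theta_t}u_t,\qquad y_t=C_{\theta_t}x_t, \tag{1}$$

$$J=\mathbb E\sum_{t\ge0}\big(x_t^\top Q_{\theta_t}x_t+u_t^\top R_{\theta_t}u_t\big), \tag{2}$$

where $x_t\in\mathbb R^n$, $Q_i\succeq0$ and $R_i\succ0$.

### B. The Jump `dLQR` Problem

Partition the successors $\{j:p_{ij}>0\}$ of each mode $i$ into nonempty sets, called *branches*. A branch $r$ has an origin $i(r)$ and a set of targets $D_r$. We consider the controllers

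$$u_t=C_{\mathsf K,\theta_t}\xi_t,\qquad \xi_{t+1}=A_{\mathsf K,r_t}\xi_t+B_{\mathsf K,r_t}y_t, \tag{3}$$

where $\xi_t\in\mathbb R^n$ and $r_t$ is the branch containing the transition $\theta_t\to\theta_{t+1}$. This is causal, because $\xi_{t+1}$ is first used after $\theta_{t+1}$ has been observed.

One branch per mode gives the usual *mode-dependent* controllers. One branch per transition gives *transition-dependent* controllers. For $N=1$, both are the controllers of [3].

**Assumption 1.** Every mode is visited with positive probability, and every $C_i$ has full row rank. The initial state $\bar x_0=(x_0,\xi_0)$ is independent of the chain, and $X=\mathbb E\,\bar x_0\bar x_0^\top\succ0$.

This assumption holds throughout. We do not assume that the plant is controllable or observable.

## III. Optimization Formulation of the Jump `dLQR` Problem

On a transition $i\to j$ in branch $r$, the state $\bar x_t=(x_t,\xi_t)$ is multiplied by

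$$\mathcal A_{ij}=\mathcal A_r=\begin{bmatrix}A_i&B_iC_{\mathsf K,i}\\ B_{\mathsf K,r}C_i&A_{\mathsf K,r}\end{bmatrix}.$$

A controller $\mathsf K$ is *stabilizing* if $\mathbb E\|\bar x_t\|^2$ decays geometrically from every initial state and mode. Equivalently, the linear map that propagates second moments has spectral radius below one [10, Ch. 3]. These controllers form an open set $\mathbb K$. Conditioning on one step of the chain gives the following standard formulas.

**Lemma 1.** For $\mathsf K\in\mathbb K$, the cost-to-go matrices $P_i\succeq0$ and the moments $\Sigma_i=\sum_t\mathbb E[1_{\theta_t=i}\,\bar x_t\bar x_t^\top]$ are the unique solutions of

$$P_i=\operatorname{diag}(Q_i,\,C_{\mathsf K,i}^\top R_iC_{\mathsf K,i})+\sum_jp_{ij}\mathcal A_{ij}^\top P_j\mathcal A_{ij}, \tag{4}$$

$$\Sigma_j=\pi_jX+\sum_ip_{ij}\mathcal A_{ij}\Sigma_i\mathcal A_{ij}^\top, \tag{5}$$

and $J(\mathsf K)=\sum_j\pi_j\operatorname{Tr}(P_jX)$.

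**Problem 1.** For a fixed choice of branches, minimize $J(\mathsf K)$ over $\mathsf K\in\mathbb K$.

Stationary points are always taken in $\mathbb K$. We call $\mathsf K$ *observable* if, from every mode and every $\xi\neq0$, the controller (3) with $y\equiv0$ produces a nonzero input with positive probability. Since $R_i\succ0$, this is equivalent to $P_{j,22}\succ0$ for all $j$.

We call $\mathsf K$ *globally optimal* if no stabilizing transition-dependent controller of any order, initialized by any fixed linear function of $\xi_0$, has a lower cost. Such a $\mathsf K$ solves Problem 1. The comparison class does not include gains that depend on the whole mode history.

## IV. Similarity Transformations under Switching

### A. The switching matrix

One can try to use different controller coordinates $T_j\xi$ in different modes. In general this preserves the form (3) only if $T_j$ is constant on each $D_r$. Stationarity then constrains only weighted averages of the mismatches between coordinates.

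The weights form the *switching matrix* $\Pi$. It has one column per mode, one row per branch, and an extra row $0$:

$$\Pi_{0j}=\pi_j,\qquad \Pi_{rj}=p_{i(r)j}\,1_{j\in D_r}.$$

For mode-dependent controllers, $\Pi$ is the transition matrix with the row $\pi$ added.

**Definition 1.** The matrix $\Pi$ is *nested* if $\pi>0$, each branch satisfies $\Pi_{rj}=\alpha_r\pi_j$ on $D_r$ for some $\alpha_r>0$, and any two sets $D_r$ are disjoint or ordered by inclusion.

**Definition 2.** A matrix is *series-parallel* if it can be emptied by repeatedly deleting a line with at most one nonzero entry, a row proportional to another row, or a column proportional to another column.

Definition 2 is the real version of a standard notion [11]. For $\pi>0$ the two definitions agree (Appendix F).

**Example 1.** Let $\pi>0$. For transition-dependent controllers every $D_r$ is a singleton, so $\Pi$ is nested for every chain. For mode-dependent controllers, $\Pi$ is nested under periodic switching and under independent, identically distributed (i.i.d.) switching. □

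**Example 2.** A degradation chain starts in mode 1 and moves from $i$ only to $i$ or $i+1$. Its switching matrix is series-parallel for all values of the probabilities. □

### B. The optimal observer-based controller

Let $\Delta_X=X_{11}-X_{12}X_{22}^{-1}X_{21}$ and $\mathcal E_i=\sum_jp_{ij}\hat P_j$. Consider the coupled Riccati equations

$$\begin{aligned}\hat P_i&=Q_i+K_i^\top R_iK_i+(A_i-B_iK_i)^\top\mathcal E_i(A_i-B_iK_i),\\ K_i&=(R_i+B_i^\top\mathcal E_iB_i)^{-1}B_i^\top\mathcal E_iA_i,\end{aligned} \tag{6}$$

$$\begin{aligned}\hat\Sigma_j&=\pi_j\Delta_X+\sum_ip_{ij}(A_i-L_iC_i)\hat\Sigma_i(A_i-L_iC_i)^\top,\\ 0&=(A_i-L_iC_i)\hat\Sigma_iC_i^\top.\end{aligned} \tag{7}$$

Positive semidefinite solutions are *stabilizing* if the jump systems $A_i-B_iK_i$ and $A_i-L_iC_i$, respectively, are mean-square stable. If $\pi>0$, then $\hat\Sigma_i\succ0$ and $L_i=A_i\hat\Sigma_iC_i^\top(C_i\hat\Sigma_iC_i^\top)^{-1}$.

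The next result adapts the separation principle of [9] to a random initial controller state, using the transformation found in [3].

**Proposition 1.** Suppose $X_{12}$ is invertible and (6) and (7) have stabilizing solutions. Let $T=X_{22}X_{12}^{-1}$. Then the mode-dependent controller $\mathsf K^\star$ given by

$$A_{\mathsf K,i}=T(A_i-B_iK_i-L_iC_i)T^{-1},\quad B_{\mathsf K,i}=TL_i,\quad C_{\mathsf K,i}=-K_iT^{-1} \tag{8}$$

is globally optimal.

## V. Structure of Stationary Points

The main result decides whether other observable stationary points can exist.

**Theorem 1.** Let $\pi>0$.

**(a)** If $\Pi$ is nested, Problem 1 has at most one observable stationary point. It exists if and only if $X_{12}$ is invertible, (6) and (7) have stabilizing solutions, and $\mathsf K^\star$ is observable. It then equals $\mathsf K^\star$ and is globally optimal.

**(b)** If $\Pi$ is nested and $X_{12}$ is invertible, every local minimizer is globally optimal, whether or not it is observable.

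**(c)** Consider mode-dependent controllers. If $\Pi$ is not nested, there are a scalar, mean-square stable plant, weights, and an $X\succ0$ for which Problem 1 has two observable stationary points with different costs.

For $N=1$, part (a) gives the uniqueness and the formula in [3, Theorem 2]. Parts (a) and (c) together identify all chains with $\pi>0$ to which that theorem extends for mode-dependent controllers. For example, if all $p_{ij}>0$, it extends exactly when the modes are i.i.d.

By Example 1, transition-dependent controllers satisfy (a) and (b) for every chain with $\pi>0$. Their observable stationary point is still the mode-dependent controller (8). The extra parameters thus remove the other observable stationary points and leave the optimum unchanged.

When $\pi$ has zero entries, $X\succ0$ no longer excites every mode. Call $\mathsf K$ *excited* if $F\mathcal A_r\Sigma_{i(r)}\mathcal A_r^\top F^\top\succ0$ for every branch. This says that the updated controller state has a nonsingular accumulated second moment on each branch.

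**Theorem 2.** Let $\pi$ be arbitrary.

**(a)** If $\Pi$ is series-parallel, every observable and excited stationary point is globally optimal. Moreover, there are invertible $T_j$ and gains $L_{ij}$ such that, for $i=i(r)$ and $j\in D_r$,

$$A_{\mathsf K,r}=T_j(A_i-B_iK_i-L_{ij}C_i)T_i^{-1},\quad B_{\mathsf K,r}=T_jL_{ij},\quad C_{\mathsf K,i}=-K_iT_i^{-1}, \tag{9}$$

where $K_i$ is the stabilizing gain in (6).

**(b)** Consider mode-dependent controllers. If $\Pi$ is not series-parallel, some scalar, mean-square stable instance has an observable and excited stationary point that does not solve Problem 1.

The additional stationary points can be local minima, even when the plant itself does not switch.

**Proposition 2.** Use the plant of [3, Example 1], namely $A=1.1$, $B=C=R=1$ and $Q=5$, in all $N$ modes. For some chain with $\pi>0$ and some $X\succ0$, the mode-dependent problem has at least $2^N-2$ suboptimal observable local minimizers.

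## VI. Conclusion

For mode-dependent controllers and $\pi>0$, uniqueness of the observable stationary point survives Markovian switching exactly when the switching matrix is nested. Transition-dependent updates restore it for every such chain. Two questions remain open. We do not prove convergence of any particular algorithm. Also, Theorem 1(c) produces a suboptimal stationary point for every non-nested chain, but we do not know which chains admit a suboptimal local minimum.

## Appendix

### A. Policy gradient and useful lemmas

Put $\bar C_i=\operatorname{diag}(C_i,I_n)$ and

$$S_0=X,\qquad S_r=\mathcal A_r\Sigma_{i(r)}\mathcal A_r^\top,\qquad V_r=\sum_j\Pi_{rj}P_j,$$

$$\Gamma_i=R_iC_{\mathsf K,i}F+B_i^\top E\sum_jp_{ij}P_j\mathcal A_{ij}.$$

Then $\Sigma_j=\sum_r\Pi_{rj}S_r$, where the sum includes row $0$. Differentiating (4) and pairing the result with (5) gives

$$\nabla_{C_{\mathsf K,i}}J=2\Gamma_i\Sigma_iF^\top,\qquad \nabla_{[B_{\mathsf K,r},\,A_{\mathsf K,r}]}J=2FV_r\mathcal A_r\Sigma_{i(r)}\bar C_{i(r)}^\top. \tag{10}$$

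For one mode, the first identity below is classical [12] and is central to [3].

**Lemma 2.** At a stationary point, for all modes $j$ and all rows $r$,

$$FP_j\Sigma_jF^\top=0,\qquad FV_rS_rF^\top=0. \tag{11}$$

*Proof.* By (4), $FP_i=C_{\mathsf K,i}^\top\Gamma_i+\sum_{r:\,i(r)=i}A_{\mathsf K,r}^\top FV_r\mathcal A_r$. Multiplying by $\Sigma_iF^\top$ and using (10) gives the first identity. For a branch, the second follows from (10) and $F\mathcal A_r=[B_{\mathsf K,r},A_{\mathsf K,r}]\bar C_{i(r)}$. For $r=0$, it then follows from $\sum_jP_j\Sigma_j=\sum_rV_rS_r$. ∎

Call a stationary point *aligned* if

$$FP_j\mathcal A_{ij}\Sigma_i\bar C_i^\top=0\ \text{ whenever }p_{ij}>0,\qquad FP_jXF^\top=0\ \text{ whenever }\pi_j>0. \tag{12}$$

Alignment implies $FP_jS_rF^\top=0$ whenever $\Pi_{rj}>0$. Every stationary point of the transition-dependent problem is aligned: (10) gives the first condition, and (5) and (11) then give the second.

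We need two more facts. First, if $V\succeq0$, $FVZF^\top=0$ and $Z_{12}$ is invertible, then

$$\ker FV=\operatorname{range}(ZF^\top)+F^\top\ker V_{22}. \tag{13}$$

To see this, subtract from a vector of $\ker FV$ the vector of $\operatorname{range}(ZF^\top)$ with the same first block.

Second, let $U_i=\ker P_{i,22}$, so that $P_iF^\top U_i=0$. Evaluating (4) at $(0,\xi)$ with $\xi\in U_i$ shows that

$$C_{\mathsf K,i}U_i=0,\qquad A_{\mathsf K,r}U_{i(r)}\subseteq U_j\quad(j\in D_r). \tag{14}$$

### B. An optimality certificate

**Lemma 3.** A controller $\mathsf K\in\mathbb K$ is globally optimal if there are subspaces $\mathcal M_j\subseteq\mathbb R^{2n}$ such that:

1. $FP_j\mathcal M_j=0$ and $\Gamma_j\mathcal M_j=0$;
2. $\mathcal A_{ij}\mathcal M_i+\operatorname{range}(\mathcal A_{ij}\Sigma_i\bar C_i^\top)\subseteq\mathcal M_j$ whenever $p_{ij}>0$;
3. $\operatorname{range}(XF^\top)\subseteq\mathcal M_j$ whenever $\pi_j>0$.

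*Proof.* Run a competing controller, marked by primes, with the same $x_0$ and mode path and with $\xi_0'=H\xi_0$. Put $\delta x=x'-x$, $\delta u=u'-u$ and $\eta=(\delta x,\xi')$. On a transition $i\to j$,

$$\eta_{t+1}=\mathcal A'_{ij}\eta_t+\Psi_{ij}\bar C_i\bar x_t,\qquad \Psi_{ij}=\begin{bmatrix}0&-B_iC_{\mathsf K,i}\\ B'_{\mathsf K,ij}&0\end{bmatrix}.$$

Hence the matrices $G_j=\sum_t\mathbb E[1_{\theta_t=j}\,\bar x_t\eta_t^\top]$ satisfy

$$G_j=\pi_jXF^\top[0,H^\top]+\sum_ip_{ij}\mathcal A_{ij}\Sigma_i\bar C_i^\top\Psi_{ij}^\top+\sum_ip_{ij}\mathcal A_{ij}G_i\mathcal A_{ij}'^\top.$$

Both closed loops are mean-square stable. By Cauchy–Schwarz, the powers of the map $G\mapsto(\sum_ip_{ij}\mathcal A_{ij}G_i\mathcal A_{ij}'^\top)_j$ therefore tend to zero. Iterating the equation and using conditions 2 and 3 gives $\operatorname{range}G_j\subseteq\mathcal M_j$. The same conditions and (5) give $\operatorname{range}(\Sigma_jF^\top)\subseteq\mathcal M_j$.

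Let $\lambda_t=EP_{\theta_t}\bar x_t$ and $\mu_t=FP_{\theta_t}\bar x_t$. With mode and branch indices suppressed, (4) gives

$$\lambda_t=Qx_t+\mathbb E_t\big[A^\top\lambda_{t+1}+C^\top B_{\mathsf K}^\top\mu_{t+1}\big],$$

where $\mathbb E_t$ conditions on the past up to time $t$. Multiply by $\delta x_t^\top$, substitute $A\,\delta x_t=\delta x_{t+1}-B\,\delta u_t$, and sum. Since $\delta x_0=0$, the terms $\delta x_t^\top\lambda_t$ telescope, leaving

$$\mathbb E\sum_t(\delta x_t^\top Qx_t+\delta u_t^\top Ru_t)=\mathbb E\sum_t\big(\delta u_t^\top\Gamma_{\theta_t}\bar x_t-\delta x_t^\top C^\top B_{\mathsf K}^\top\mu_{t+1}\big).$$

The right side is linear in $\Gamma_iG_i$, $\Gamma_i\Sigma_iF^\top$ and $p_{ij}FP_j\mathcal A_{ij}G_i$, all of which vanish. Therefore $J'-J=\mathbb E\sum_t(\delta x_t^\top Q\,\delta x_t+\delta u_t^\top R\,\delta u_t)\ge0$. ∎

The hypothesis of the next lemma is a modewise version of the informativity condition of [13].

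**Lemma 4.** An aligned stationary point with all $\Sigma_{j,12}$ invertible is globally optimal. If it is also observable, it has the form (9) with $T_j=-P_{j,22}^{-1}P_{j,21}$.

*Proof.* Take $\mathcal M_j=\ker FP_j$. By (11) and (13), $\mathcal M_i=\operatorname{range}(\Sigma_iF^\top)+F^\top U_i$. Consider $\Gamma_i$ and the matrices $FP_j\mathcal A_{ij}$ with $p_{ij}>0$. They vanish on the first summand by (10) and (12), and on the second by (14). Together with (12), this verifies the conditions of Lemma 3.

Now let $\mathsf K$ be observable. By (11), $T_j=\Sigma_{j,22}\Sigma_{j,12}^{-1}$. This is invertible, because $\Sigma_j\succeq0$ and invertibility of $\Sigma_{j,12}$ force $\Sigma_{j,22}\succ0$. Also $\mathcal M_j=\{(x,T_jx)\}$. Define $K_i=-C_{\mathsf K,i}T_i$ and $L_{ij}=T_j^{-1}B_{\mathsf K,r}$. The inclusion $\mathcal A_{ij}\mathcal M_i\subseteq\mathcal M_j$ is then the first formula in (9).

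On these subspaces the closed loop acts by $A_i-B_iK_i$, which is therefore mean-square stable. Moreover $P_j(x,T_jx)=(\hat P_jx,0)$, where $\hat P_j\succeq0$ is the Schur complement of $P_{j,22}$. Restricting (4) to $\mathcal M_i$ and using $\Gamma_i\mathcal M_i=0$ gives the two equations in (6). ∎

### C. Proof of Proposition 1

Put $\hat x=T^{-1}\xi$ and $e=x-\hat x$. Under (8), in mode $i$,

$$e_{t+1}=(A_i-L_iC_i)e_t,\qquad \hat x_{t+1}=(A_i-B_iK_i)\hat x_t+L_iC_ie_t.$$

This triangular system is mean-square stable, by variation of constants and the Markov property.

We apply Lemma 3 with $\mathcal M_j=\{e=0\}$, which is invariant. Since $u+K_ix=K_ie$, completing squares with (6) shows that $\bar x^\top P_i\bar x$ equals $x^\top\hat P_ix$ plus a quadratic form in $e$. Thus $P_i\bar x=(\hat P_ix,0)$ when $e=0$, and the formula for $K_i$ gives condition 1. Condition 3 is the identity $\mathbb E\,e_0\xi_0^\top=0$.

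Since $\mathbb E\,e_0e_0^\top=\Delta_X$, the accumulated second moment of $e$ in mode $i$ is $\hat\Sigma_i$. By the second equation in (7), the moments $G_j=\sum_t\mathbb E[1_{\theta_t=j}\,e_t\hat x_t^\top]$ satisfy

$$G_j=\sum_ip_{ij}(A_i-L_iC_i)G_i(A_i-B_iK_i)^\top.$$

As in Lemma 3, the powers of this map tend to zero, so $G_j=0$. The accumulated correlation of $(A_i-L_iC_i)e$ with $(y,\xi)$ in mode $i$ is therefore $[(A_i-L_iC_i)\hat\Sigma_iC_i^\top,\,0]=0$. This completes condition 2. ∎

### D. Proof of Theorem 1(a) and (b)

Let $\mathcal D$ consist of the sets $D_r$, the singletons, and $\mathcal N$. Under inclusion it is a tree with root $\mathcal N$. For $D\in\mathcal D$ define, with $r$ ranging over branches,

$$V_D=\sum_{j\in D}\pi_jP_j,\qquad Y_D=X+\sum_{D_r\supsetneq D}\alpha_rS_r,\qquad Z_D=X+\sum_{D_r\supseteq D}\alpha_rS_r.$$

Also put $U_D=\ker V_{D,22}=\bigcap_{j\in D}U_j$. Then $V_r=\alpha_rV_{D_r}$, $\Sigma_j=\pi_jZ_{\{j\}}$ and $Y_{\mathcal N}=X$. If $D'$ is a child of $D$, then $Y_{D'}=Z_D$.

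Every $D_r$ that meets $D$ is comparable with it, so

$$\sum_{j\in D}P_j\Sigma_j=V_DY_D+\sum_{D_r\subseteq D}V_rS_r=V_DZ_D+\sum_{D_r\subsetneq D}V_rS_r.$$

At a stationary point, (11) therefore yields

$$FV_DY_DF^\top=FV_DZ_DF^\top=0. \tag{15}$$

**Lemma 5.** If $\Pi$ is nested, a stationary point with all $Z_{D,12}$ invertible is aligned and globally optimal.

*Proof.* By (13) and (15), $\ker FV_D=\operatorname{range}(Z_DF^\top)+F^\top U_D$. For a child $D'$, the matrix $FV_{D'}$ vanishes on the first summand by (15), and on the second because $U_D\subseteq U_{D'}$. Descending the tree gives $\ker FV_D\subseteq\ker FP_j$ for all $j\in D$. The two conditions in (12) now follow from (10) and from (15) at the root. Lemma 4 gives optimality. ∎

*Proof of (a).* Let $\mathsf K$ be observable and stationary. By (15),

$$V_{D,21}Z_{D,12}=-V_{D,22}Z_{D,22},$$

and the right side is invertible. Hence Lemmas 5 and 4 apply, and $\mathsf K$ has the form (9). The second condition in (12) reads $T_jX_{12}=X_{22}$. Thus $X_{12}$ is invertible and every $T_j$ equals $T$.

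The error $e=x-T^{-1}\xi$ obeys $e_{t+1}=(A_i-L_{ij}C_i)e_t$ on a transition $i\to j$, and $FP_j\bar x=-P_{j,22}Te$. Let $\hat\Sigma_i\succeq\pi_i\Delta_X\succ0$ be its accumulated second moment in mode $i$. By (11), the accumulated correlation of $e$ with $\xi$ vanishes in each mode. The first condition in (12) then gives $(A_i-L_{ij}C_i)\hat\Sigma_iC_i^\top=0$. So $L_{ij}$ does not depend on $j$, and $\hat\Sigma$ is a stabilizing solution of (7). Hence $\mathsf K$ has the form (8).

It remains to note that stabilizing solutions are unique. If $\hat P$ and $\hat P'$ are two stabilizing solutions of (6), completing squares gives

$$\hat P_i-\hat P_i'\preceq(A_i-B_iK_i')^\top\Big(\sum_jp_{ij}(\hat P_j-\hat P_j')\Big)(A_i-B_iK_i').$$

Iteration gives $\hat P_i\preceq\hat P_i'$, and symmetry gives equality. The same argument applies to (7). This proves uniqueness and the necessity of the existence conditions. Their sufficiency follows from Proposition 1. ∎

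*Proof of (b).* We change the hidden part of the controller without changing its cost. This device is used for LTI plants in [14] and [7]. Here it must restore all the rank conditions of Lemma 5 simultaneously.

Let $\mathsf K$ be a local minimizer. Let $\mathcal F$ be the affine space obtained by adding to each $[B_{\mathsf K,r},A_{\mathsf K,r}]$ a matrix with columns in $U_{D_r}$. Such changes leave each $\mathcal A_{ij}^\top P_j\mathcal A_{ij}$ unchanged. By (4), all stabilizing members of $\mathcal F$ have the same $P_j$ and the same cost. Those near $\mathsf K$ are local minimizers, hence stationary.

The function $\prod_D\det Z_{D,12}$ is rational on $\mathcal F$, with a denominator that is nonzero on $\mathbb K$. If it is nonzero at one stabilizing member, it is nonzero at members arbitrarily close to $\mathsf K$, and Lemma 5 finishes the proof. We now construct such a member.

Choose projections $\Lambda_D$ with kernel $U_D$. Let $\mathsf K'\in\mathcal F$ have the update matrices $\Lambda_{D_r}[B_{\mathsf K,r},A_{\mathsf K,r}]$. By (14) and induction, trajectories with the same initial state and mode path satisfy $x_t'=x_t$ and $\xi_{t+1}'=\Lambda_{D_{r_t}}\xi_{t+1}$. So $\mathsf K'$ is stabilizing, and

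$$Z'_{D,12}=X_{12}+\sum_{D_r\supseteq D}\alpha_rS_{r,12}\Lambda_{D_r}^\top.$$

Here $\Lambda_D^\top$ projects onto $U_D^\perp$ along a complement $\mathcal H_D$ that we may choose. Since $U_D^\perp\subseteq U_{D_r}^\perp$ when $D_r\supseteq D$,

$$Z'_{D,12}=Z_{D,12}\ \text{ on }U_D^\perp,\qquad Z'_{D,12}=Y'_{D,12}\ \text{ on }\mathcal H_D.$$

The first restriction is injective. Indeed, if $v\in U_D^\perp$ and $Z_{D,12}v=0$, then (15) gives $Z_{D,22}v\in U_D$. Thus $v^\top Z_{D,22}v=0$, and $v=0$.

Choose the complements from the root downward. When $D$ is reached, $Y'_{D,12}$ is already fixed and invertible, because it equals either $X_{12}$ or the matrix $Z'_{12}$ of the parent. The subspaces $U_D^\perp$ and $(Y'_{D,12})^{-1}Z_{D,12}U_D^\perp$ have equal dimension, so they have a common complement. Taking it as $\mathcal H_D$ makes $Z'_{D,12}$ invertible. ∎

### E. Proof of Theorem 2(a)

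**Lemma 6.** Let $\Pi$ be any nonnegative series-parallel matrix. Let $P_j,S_r\succeq0$ have positive definite $(2,2)$ blocks, and put $\Theta_{rj}=FP_jS_rF^\top$. If the array $\Pi_{rj}\Theta_{rj}$ has zero row and column sums, then it is zero.

*Proof.* We use induction on the number of lines. A line with at most one nonzero entry of $\Pi$ contributes only zero terms, so it can be deleted.

Suppose row $r'$ is $c>0$ times a nonzero row $r$. The kernel of $F\sum_j\Pi_{rj}P_j$ has dimension $n$. It contains the ranges of $S_rF^\top$, $S_{r'}F^\top$ and $(S_r+cS_{r'})F^\top$. These have dimension $n$, so they coincide. Delete $r'$ and replace $S_r$ by $S_r+cS_{r'}$, which preserves the hypotheses. By induction, all terms of the reduced array vanish. In particular, $FP_j$ vanishes on the common range whenever $\Pi_{rj}>0$, which settles both original rows.

Proportional columns are handled in the same way, since $\Theta_{rj}^\top=FS_rP_jF^\top$. ∎

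By (11), the lemma applies at an observable and excited stationary point. Comparing dimensions gives

$$\ker FP_j=\operatorname{range}(S_rF^\top)=\ker FV_r\quad\text{whenever }\Pi_{rj}>0.$$

With (10), this proves alignment. Every column of $\Pi$ is nonzero, so $\Sigma_{j,22}\succ0$. Then (11) makes $\Sigma_{j,12}$ invertible, and Lemma 4 completes the proof. ∎

### F. Proof of Theorems 1(c) and 2(b)

**Step 1: An obstruction.** Up to permutations, $\Pi$ contains one of the following submatrices:

- (O1) a nonsingular $2\times2$ matrix with positive entries;
- (O2) a $k\times k$ matrix, $k\ge3$, whose positive entries are exactly $(l,l)$ and $(l,l+1)$, with indices modulo $k$;
- (O3) a $3\times3$ matrix whose only zeros are at $(1,3)$ and $(3,1)$.

Suppose first that $\pi>0$ and $\Pi$ is not nested. A row that is not proportional to $\pi$ on its support gives (O1) together with row $0$. If there is no such row, two supports $D_r,D_{r'}$ overlap without inclusion, and rows $r,0,r'$ give (O3).

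Suppose next that $\Pi$ is not series-parallel. Apply the deletions of Definition 2 until none is possible. If two remaining rows or two remaining columns have the same support, they give (O1). Otherwise consider the bipartite graph of the remaining positive entries. It has minimum degree at least two, and no two vertices have the same neighborhood. Every such bipartite graph contains, as an induced subgraph, a cycle of length at least six or a six-cycle with exactly one chord ([15]; see also [11, Theorem 3 and the remarks after Theorem 6]). These are (O2) and (O3).

**Step 2: A scalar solution on the obstruction.** We seek real $g_r,h_j$ and positive $s_r,w_j$ such that the matrix $\Omega_{rj}=\Pi_{rj}(1-h_jg_r)$ satisfies

$$\Omega\neq0,\qquad \Omega^\top s=0,\qquad \Omega w=0. \tag{16}$$

When $\Pi$ has no zero line, these equations force all $g_r$ and $h_j$ to be nonzero.

Treat (O1) as a cycle with $k=2$. Nonzero values $z_l=h_lg_l$ and $z_l'=h_{l+1}g_l$ can be prescribed whenever $\prod z_l=\prod z_l'$. Take $z_l<1<z_l'$. Then (16) follows from

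$$s_lw_l\Pi_{ll}(1-z_l)=s_lw_{l+1}\Pi_{l,l+1}(z_l'-1)=1\quad\text{for all }l.$$

Solving around the cycle, positive $s,w$ exist exactly when

$$\kappa:=\prod_l\frac{\Pi_{ll}}{\Pi_{l,l+1}}=\prod_l\frac{z_l'-1}{1-z_l}.$$

For (O1), exchange the columns if necessary so that $\kappa<1$. Take $z_l=-\zeta$ and $z_l'=\zeta$, where $\zeta>1$ solves $(\zeta-1)^2=\kappa(\zeta+1)^2$.

For (O2), take $z_l'=2$, $z_3=\dots=z_k=\sigma\in(0,1)$, and $z_1=z_2=-(2^k\sigma^{2-k})^{1/2}$. The product on the right tends to $0$ as $\sigma\to0$ and to $\infty$ as $\sigma\to1$. Some $\sigma$ therefore gives $\kappa$.

For (O3), we may assume that (O1) does not occur. Positive row and column scalings, which can be absorbed into $s$ and $w$, then make every nonzero entry equal to one. Take

$$g=(5,-7,5),\quad h=(-1,1,-1),\quad s=(1,1,1),\quad w=(2,3,2),\qquad \Omega=\begin{bmatrix}6&-4&0\\-6&8&-6\\0&-4&6\end{bmatrix}.$$

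**Step 3: Extension to all of $\Pi$.** Write $c=\Omega^\top s$ and $b=\Omega w$, viewed as functions of $(g,h,s,w)$. They satisfy $w^\top c=s^\top b$ identically. Call a solution of (16) *regular* if $w^\top dc=s^\top db$ is, up to scale, the only linear relation among their differentials.

The solutions of Step 2 are regular. In each case the left and right kernels of $\Omega$ are one-dimensional. Differentiating in $s$ and $w$ shows that any relation has the form $\beta\,w^\top dc+\beta'\,s^\top db=0$. Differentiating in $h_j$ then gives $(\beta+\beta')w_j\sum_r\Pi_{rj}s_rg_r=0$. The last sum equals $h_j^{-1}\sum_r\Pi_{rj}s_r\neq0$, so $\beta'=-\beta$.

Given a regular solution on a submatrix, add a column $j$ that has a positive entry in one of the current rows. We may assume that $m=\sum_r\Pi_{rj}s_rg_r\neq0$. Otherwise, add the same small constant to all $g_r$ and all current $1/h_l$, keeping $s_r$ and $w_lh_l$ fixed. This only rescales the columns of $\Omega$. It preserves (16) and regularity, and it makes $m$ nonzero.

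Set $h_j=m^{-1}\sum_r\Pi_{rj}s_r$ and $w_j=0$, which solves the enlarged equations. Drop one row equation, since it follows from the others and $w^\top c=s^\top b$. With $w_j$ held fixed, the remaining equations have independent differentials: the old ones do by regularity and do not involve $h_j$, while $\partial c_j/\partial h_j=-m$. The implicit function theorem gives a regular solution for small $w_j>0$.

Rows are added in the same way, since (16) is symmetric under transposition. This fills the connected component of the obstruction in the bipartite graph. On the other components set $g_r=h_j=s_r=w_j=1$. Now (16) holds for $\Pi$.

**Step 4: Realization by a plant.** For mode-dependent controllers, the rows of $\Pi$ are $0,1,\dots,N$. Define

$$S_r=s_r\begin{bmatrix}g_r^2&g_r\\ g_r&1\end{bmatrix}+1_{r=0}\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad X=S_0\succ0,\qquad \Sigma_j=\sum_r\Pi_{rj}S_r.$$

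For $\tau\in\mathbb R^N$ near zero, put $v_i=(1,-\tau_i/h_i)$ and $a_i=\big(s_ig_i^2/(v_i^\top\Sigma_iv_i)\big)^{1/2}$. Choose $A_i=a_i$, $B_i=C_i=Q_i=1$, and

$$C_{\mathsf K,i}=-\frac{\tau_ia_i}{h_i},\qquad B_{\mathsf K,i}=\frac{a_i}{g_i},\qquad A_{\mathsf K,i}=-\frac{\tau_ia_i}{g_ih_i}.$$

Then $\mathcal A_i=a_i(1,1/g_i)v_i^\top$ and $\mathcal A_i\Sigma_i\mathcal A_i^\top=S_i$, so (5) holds.

At $\tau=0$, let $M_{ij}=a_i^2p_{ij}$. The $(1,1)$ entries of (5) show that $\sum_k\pi^\top M^k$ is finite. Since every mode can be visited and all $a_i>0$, the spectral radius of $M$ is below one. The open and closed loops are thus mean-square stable at $\tau=0$, and they remain so nearby. For the same reason, the linear system

$$\nu_i=\sum_jp_{ij}\Big\{1+\nu_ja_j^2\Big[1-\tau_j+\tau_j\Big(1-\frac1{h_jg_i}\Big)^2\Big]\Big\} \tag{17}$$

has a positive solution that is smooth in $\tau$ near zero.

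The map $\tau\mapsto(\nu_ja_j^2\tau_j/h_j^2)_j$ has a positive diagonal Jacobian at zero. For small $\varepsilon>0$, we can therefore choose $\tau_j\in(0,1)$ with $\nu_ja_j^2\tau_j/h_j^2=\varepsilon w_j$. Set $R_i=\nu_i(1-\tau_i)/\tau_i$, and define $P_i$ by

$$\bar x^\top P_i\bar x=x^2+\nu_ia_i^2\big[(1-\tau_i)x^2+\tau_i(x-\xi/h_i)^2\big].$$

With $u=C_{\mathsf K,i}\xi$, this form equals $x^2+R_iu^2+\nu_i(a_ix+u)^2$. Equation (17) says that $\nu_i$ is the value of the quadratic form $V_i$ at $(1,1/g_i)$. Hence these matrices solve (4).

We have $FP_j=\varepsilon w_j[-h_j,\,1]$, so

$$FV_i\,(1,1/g_i)=\varepsilon g_i^{-1}(\Omega w)_i=0.$$

Thus $FV_i\mathcal A_i=0$. It also follows that $\Gamma_i\bar x=R_iu+\nu_i(a_ix+u)=\nu_ia_i(x-\xi/h_i)$, whence

$$\Gamma_i\Sigma_iF^\top=-\nu_ia_ih_i^{-1}(\Omega^\top s)_i=0.$$

By (10), $\mathsf K$ is stationary. It is observable and excited because $w,s>0$. It is not aligned, because $\Pi_{rj}FP_jS_rF^\top=\varepsilon s_rw_j\Omega_{rj}$ and $\Omega\ne0$.

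Finally, Proposition 1 applies to this instance. We have $X_{12}\neq0$, and $L_i=a_i$ gives a stabilizing solution of (7). Equation (6) has a stabilizing solution whenever the plant is mean-square stabilizable and detectable [10, Appendix A], and this plant is mean-square stable. All $K_i$ are nonzero, so $\mathsf K^\star$ is an observable stationary point.

If $J(\mathsf K)=J(\mathsf K^\star)$, then $\mathsf K$ would minimize the transition-dependent problem and would be aligned. Hence $J(\mathsf K)>J(\mathsf K^\star)$. ∎

These steps also show that Definitions 1 and 2 agree when $\pi>0$. A nested matrix contains none of (O1)–(O3), so it is series-parallel by Step 1. A non-nested matrix admits a solution of (16). Taking $P_j=w_j(-h_j,1)(-h_j,1)^\top$ and $S_r$ as above then violates the conclusion of Lemma 6, so the matrix is not series-parallel.

### G. Proof of Proposition 2

The local minima are indexed by sign patterns, as in the matrix completion examples of [16]. Take $\pi_j=1/N$, $p_{ij}=\gamma\varepsilon$ for $i\ne j$, and

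$$X=\begin{bmatrix}1+\varepsilon&\varepsilon\\ \varepsilon&\varepsilon\end{bmatrix}.$$

Then $J=J_0+\varepsilon J_1+O(\varepsilon^2)$, uniformly on compact sets of controllers that stabilize at $\varepsilon=0$.

At $\varepsilon=0$ the modes decouple and $\xi_0=0$. Let $k>0$ and $\hat P$ be the state-feedback gain and value of the plant. By completion of squares, $J_0$ is minimal exactly when $u_t=-kx_t$ for all $t\ge1$. The conditions for $t=1,2$ show that the minimizers are

$$\mathsf K(T):\quad A_{\mathsf K,i}=-k,\quad B_{\mathsf K,i}=AT_i,\quad C_{\mathsf K,i}=-k/T_i,\qquad T_i\neq0.$$

At these points, $\bar x^\top P_i\bar x=\hat Px^2+\omega(x-\xi/T_i)^2$ and $S_i=(\sigma/N)(1,T_i)(1,T_i)^\top$, where $\omega=(1+\hat P)k^2$ and $\sigma=A^2/(1-(A-k)^2)$. The formula $dJ=\sum_j\pi_j\operatorname{Tr}(P_j\,dX)+\sum_{i,j}dp_{ij}\operatorname{Tr}(P_jS_i)$ gives

$$J_1(\mathsf K(T))=\hat P+\frac\omega N\varphi(T),\qquad \varphi(T)=\sum_j\Big(1-\frac1{T_j}\Big)^2+\gamma\sigma\sum_{i\ne j}\Big(1-\frac{T_i}{T_j}\Big)^2.$$

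Fix one of the $2^N-2$ open orthants with mixed signs. For small $\gamma>0$, its point with coordinates in $\{1,-4N\}$ satisfies $\varphi<N-\frac14$. The subset $\mathcal S$ of the orthant where $\varphi\le N-\frac14$ is compact. Indeed, on $\mathcal S$ the $|T_j|$ are bounded away from zero and their ratios are bounded. If they all tended to infinity, the first sum would tend to $N$.

Choose a compact neighborhood $\mathcal B$ of $\mathsf K(\mathcal S)$ whose members stabilize at $\varepsilon=0$ and have fixed signs of $C_{\mathsf K,i}$. Let $\mathsf K_\varepsilon$ minimize $J$ on $\mathcal B$. By the expansion of $J$, every limit point as $\varepsilon\downarrow0$ minimizes $J_0$, and it minimizes $J_1$ among the minimizers of $J_0$ in $\mathcal B$. It therefore lies in $\mathsf K(\mathcal S)$. For small $\varepsilon>0$, the point $\mathsf K_\varepsilon$ is thus interior to $\mathcal B$ and is an observable local minimizer.

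If $\mathsf K_\varepsilon$ had the optimal cost $J(\mathsf K^\star)$, it would equal $\mathsf K^\star$, by Theorem 1(a) for transition-dependent controllers. This is impossible, since its gains $C_{\mathsf K,i}$ have mixed signs. Different orthants give different minimizers. ∎

## References

[1] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[2] J. P. Jansch-Porto, B. Hu, and G. Dullerud, "Policy optimization for Markovian jump linear quadratic control: Gradient-based methods and global convergence," arXiv:2011.11852.

[3] J. Duan, W. Cao, Y. Zheng, and L. Zhao, "On the optimization landscape of dynamic output feedback: A case study for linear quadratic regulator," arXiv:2209.05042.

[4] J. Duan, W. Cao, Y. Zheng, and L. Zhao, "On the optimization landscape of dynamic output feedback linear quadratic control," *IEEE Trans. Autom. Control*, vol. 69, no. 2, pp. 920–935; arXiv:2201.09598.

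[5] Y. Tang, Y. Zheng, and N. Li, "Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control," *Math. Program.*, vol. 202, pp. 399–444, 2023.

[6] Y. Zheng, C.-F. Pai, and Y. Tang, "Benign nonconvex landscapes in optimal and robust control, Part I: Global optimality," arXiv:2312.15332.

[7] Y. Zheng and Y. Tang, "No spurious local minima in full-order linear quadratic Gaussian control," arXiv:2609.32875.

[8] J. Duan et al., "On the optimization landscape of observer-based dynamic linear quadratic control," arXiv:2604.10635.

[9] O. L. V. Costa and E. F. Tuesta, "$H_2$-control and the separation principle for discrete-time Markovian jump linear systems," *Math. Control Signals Systems*, vol. 16, no. 4, pp. 320–350, 2004.

[10] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[11] M. Walter, "Recognizing series-parallel matrices in linear time," arXiv:2111.07628.

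[12] D. C. Hyland and D. S. Bernstein, "The optimal projection equations for fixed-order dynamic compensation," *IEEE Trans. Autom. Control*, vol. 29, no. 11, pp. 1034–1037, 1984.

[13] J. Umenberger, M. Simchowitz, J. C. Perdomo, K. Zhang, and R. Tedrake, "Globally convergent policy search for output estimation," *NeurIPS*, 2022.

[14] Y. Zheng, Y. Sun, M. Fazel, and N. Li, "Escaping high-order saddles in policy optimization for linear quadratic Gaussian (LQG) control," arXiv:2204.00912.

[15] H.-J. Bandelt and H. M. Mulder, "Distance-hereditary graphs," *J. Combin. Theory Ser. B*, vol. 41, pp. 182–208, 1986.

[16] B. Yalcin, H. Zhang, J. Lavaei, and S. Sojoudi, "Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods," arXiv:2110.10279.
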